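\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\DeclareMathOperator{\supp}{supp}

\title{Exact Equilibria of Constrained Markov Games\\ from Finitely Many Lagrangian Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

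\begin{document}
\maketitle

\begin{abstract}
In a constrained Markov game, agents with different rewards share a set of long-run average constraints. Das, Paternain, Chamon and Eksin proposed to solve such a game through an infinite sequence of unconstrained Lagrangian games. They stated an approximate Nash guarantee under a strong Slater condition and unbiased rollouts. We show that finitely many Lagrangian games yield an exact Nash equilibrium, with no Slater condition. It is enough that the constraints can be met and that long-run averages do not depend on the initial state. The equilibrium uses the Lagrangian solutions as threats. It is feasible almost surely, withstands all feasible history-dependent deviations, and can be chosen Pareto optimal. With $N$ agents and $m$ constraints, accuracy $\epsilon$ takes $O(2^mN\log^2(1/\epsilon))$ Lagrangian games. For rational data, an exact equilibrium takes $2^m$ times a polynomial number, and a polynomial number when $N=2$. We also show that the earlier Nash guarantee fails as stated, and we recover it with zero error in its original policy class by a different choice of multipliers.
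\end{abstract}

\section{Introduction}

Picture several delivery companies that fly drones over one city. Each company cares about its own revenue, while the city limits the noise, energy use and collision risk of all the fleets together. The limits apply to long-run averages, so a busy week can be paid for by a quiet one. No company can guarantee compliance by itself, since a careless competitor can always exhaust the allowance. Is there a way to operate that respects the limits and that no company wants to abandon?

A small example shows the difficulty. Every day, two companies each choose one of three air corridors arranged in a cycle. They must avoid choosing the same corridor, and the day's business goes to the company whose corridor is one step ahead of the other's. Whatever distinct corridors they settle on, the loser can move to the free one and win. This game has no stationary constrained equilibrium, even with randomization. Still, the companies can agree to win on alternate days, and to fly at random forever if either breaks the agreement. The agreement is safe, and neither company gains by breaking it.

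We show that such agreements exist in great generality, and that they can be found with a solver for unconstrained games. The setting is that of Das, Paternain, Chamon and Eksin \cite{das}: a finite Markov game with average rewards and shared average constraints, which is a basic model of safe multiagent reinforcement learning.

\subsection{Related Works}

Altman and Shwartz \cite{altmanshwartz} proved that finite constrained Markov games have stationary Nash equilibria (NE) under an ergodicity assumption and a \emph{strong Slater condition}. This condition says that each agent can satisfy its constraints strictly, whatever the others do. Extensions to larger state spaces retain conditions of this kind \cite{dufour1,dufour2,jaskiewicz}. Learning algorithms have been developed mainly for constrained Markov potential games \cite{alatur,jordan}. We know of no earlier theorem giving exact NE of general-sum average-reward games with shared constraints when the constraints are only assumed to be feasible.

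The closest work is \cite{das}, which builds on state-augmented reinforcement learning \cite{calvo}. It introduces the Lagrangian game, and observes that an agent's equilibrium value in that game bounds the reward of its feasible replies. We use both ideas. In the algorithm of \cite{das}, agents play an equilibrium of the current Lagrangian game for one epoch, and then the multiplier takes a dual descent step of size $\eta$. Theorem 1 of \cite{das} states that play is feasible almost surely and that the policy sequence is an $\eta B^2/2$-NE, where $B$ bounds the constraint functions. It assumes the strong Slater condition and that finite rollouts estimate long-run values without bias. It gives no bound on the number of Lagrangian games needed.

Sustaining a plan by threats is the idea behind the folk theorems of unconstrained game theory. Friedman \cite{friedman} used Nash equilibria as threats, and Dutta \cite{dutta} treated stochastic games under state-independence assumptions. Neyman \cite{neyman} recently obtained approximate equilibria in all finite stochastic games with observable mixed actions. Threats give efficient algorithms for two players \cite{littman,decote}, whereas the problem is PPAD-hard for three \cite{borgs}. These results do not cover constraints in expectation. Such constraints allow a new kind of deviation: an agent can defect with small probability, and pay for the resulting violation with the slack that remains when it conforms.

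Several of our tools are borrowed. The fixed-point argument on the Pareto frontier is in the spirit of Negishi \cite{negishi}. Collecting oracle answers until a linear program becomes feasible recalls the algorithms for correlated equilibria in \cite{papadimitriou,jiang}. Our exact termination bound uses an argument about rapidly decreasing inner products, of the kind used for the discrete Newton method \cite{radzik}. Replacing random actions by a balanced deterministic schedule is also classical \cite{tijdeman,holroyd}.

\subsection{Our Contributions}

Our main result, Theorem \ref{thm:main}, uses the same oracle as \cite{das}. It replaces the strong Slater condition by feasibility, which is necessary. It replaces unbiased rollouts by a weaker condition that holds in every unichain game. The equilibrium is exact, deviations may depend on the whole history, and the error at horizon $T$ is $O(1/T)$. The oracle is called finitely many times. For accuracy $\epsilon>0$, the bound on the number of calls does not involve the numbers of states and actions, a mixing time, or a Slater margin.

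The method has two steps. First, we take the multipliers from the dual of a planner's linear program. Whichever equilibrium the oracle returns, it permanently removes one of finitely many violated inequalities. Second, a covering argument produces a feasible plan with no slack in the constraints priced by the threats. This defeats the randomized deviations described above.

The policies of Theorem \ref{thm:main} react to observed actions, and Section \ref{sec:examples} shows that Markov policies cannot deliver its conclusion. That section also gives a counterexample to the Nash claim of \cite[Theorem 1]{das}. As a complement, Theorem \ref{thm:markov} obtains the conclusion stated there, with zero error and in the same class of Markov policies.

\medskip
\noindent\textit{Notation:} We write $[k]=\{1,\dots,k\}$, $\Delta(Z)$ for the distributions on a finite set $Z$, $\one$ for the all-ones vector, and $\supp v$ for the set of nonzero coordinates of $v$. Vector inequalities and limits are coordinatewise, and $a\wedge b=\min\{a,b\}$.

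\section{Constrained Markov games}

\subsection{Game definition}

A constrained Markov game is a tuple $\cG=(\cS,\cN,\{\cA_i,r_i\}_{i\in\cN},P,\{c_j,b_j\}_{j\in[m]})$. The agents are $\cN=[N]$. The state set $\cS$ and the action sets $\cA_i$ are finite, and $\cA=\prod_i\cA_i$. When the profile $a\in\cA$ is played in state $s$, agent $i$ earns $r_i(s,a)$, constraint $j$ records $c_j(s,a)$, and the next state is drawn from $P(\cdot|s,a)$. For $u:\cS\to\R$ we put $Pu(s,a)=\sum_{s'}P(s'|s,a)u(s')$.

A policy $\sigma_i$ of agent $i$ maps each history $(s^0,a^0,\dots,s^t)$ to $\Delta(\cA_i)$. In a \emph{product policy} $\sigma=(\sigma_i,\sigma_{-i})$ the agents randomize independently. A \emph{joint policy} maps histories to $\Delta(\cA)$ and may be correlated. A policy is \emph{Markov} if it depends only on $(t,s^t)$; these are the nonstationary policies of \cite{das}. It is \emph{stationary} if it depends only on $s^t$.

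\subsection{Value functions}

For a joint policy $\sigma$ and an initial state $s$, let
\[
V^s_{i,T}(\sigma)=\frac1T\,\E^s_\sigma\sum_{t=0}^{T-1}r_i(s^t,a^t),\qquad V_i^s(\sigma)=\liminf_{T\to\infty}V^s_{i,T}(\sigma).
\]
We fix $R>0$ with $|r_i|\le R$ for all $i$.

\subsection{Constraints}

Define the vectors $U^s_T(\sigma),U^s(\sigma)\in\R^m$ in the same way, with $c=(c_j)_j$ in place of $r_i$. The policy $\sigma$ is \emph{feasible from $s$} if $U^s(\sigma)\ge b$, and \emph{feasible} if this holds for every $s$. We put $g=c-b$ and fix $B$ with $|g_j|\le B$ for all $j$.

\subsection{Solution concept: Constrained NE}

\begin{definition}\label{def:ne}
A feasible product policy $\sigma$ is an $\epsilon$-NE of $\cG$ if
\[
V_i^s(\sigma_i',\sigma_{-i})\le V_i^s(\sigma)+\epsilon
\]
for every agent $i$, state $s$ and policy $\sigma_i'$ such that $(\sigma_i',\sigma_{-i})$ is feasible from $s$. A $0$-NE is called an exact NE.
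\end{definition}

Restricting $\sigma$ and $\sigma_i'$ to Markov policies gives \cite[Definition 1]{das}.

\section{The Lagrangian Threat Method}

\subsection{Algorithmic framework}

\begin{definition}[Lagrangian game \cite{das}]
For $\lambda\in\R^m_+$, the game $\cG(\lambda)$ is the unconstrained Markov game with rewards $r_i+\lambda^\top g$. The value of a stationary policy $\pi$ to agent $i$ is
\[
\cL_i(\pi,\lambda)=V_i(\pi)+\lambda^\top(U(\pi)-b).
\]
\end{definition}

We omit the initial state because Assumption \ref{as:state} below makes it irrelevant.

\begin{assumption}[Oracle]\label{as:oracle}
For a fixed $\delta\ge0$, an oracle answers each $\lambda\in\R^m_+$ with a stationary product policy $\pi$ such that $\cL_i((z_i,\pi_{-i}),\lambda)\le\cL_i(\pi,\lambda)+\delta$ for all $i$ and all stationary $z_i$.
\end{assumption}

The oracle of \cite{das} is the case $\delta=0$. We have no control over which equilibrium it selects.

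\paragraph{The planner's program.}
Consider the polytope of occupation measures \cite{altman},
\begin{equation}\label{eq:X}
\cX=\Big\{x\in\Delta(\cS\times\cA):\ \sum_ax(s',a)=\sum_{s,a}x(s,a)P(s'|s,a)\ \text{ for all }s'\Big\}.
\end{equation}
For a scalar or vector function $f$ on $\cS\times\cA$, write $f(x)=\sum_{s,a}x(s,a)f(s,a)$. Given $J\subseteq[m]$ and a target $w\in\R^N$, the planner's shortfall is
\begin{equation}\label{eq:primal}
\theta_J(w)=\min\{\theta:\ x\in\cX,\ \ g_j(x)\ge0\text{ for }j\in J,\ \ r(x)+\theta\one\ge w\}.
\end{equation}
This program is feasible under Assumption \ref{as:feasible} below, and $\theta_J$ is continuous and nondecreasing. Let $\cV$ be the finite set of vertices of the polyhedron
\[
\cD=\{(\alpha,\lambda,h)\in\Delta(\cN)\times\R^m_+\times\R:\ \alpha^\top r(x)+\lambda^\top g(x)\le h\ \text{ for all }x\in\cX\}.
\]
The polyhedron $\cD$ contains no line, and the condition $\supp\lambda\subseteq J$ defines a face of it. Linear programming duality, which needs no Slater condition, therefore gives
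\begin{equation}\label{eq:dual}
\theta_J(w)=\max\{\alpha^\top w-h:\ (\alpha,\lambda,h)\in\cV,\ \supp\lambda\subseteq J\}.
\end{equation}
By duality again, the inequalities defining $\cD$ hold if and only if some $u\in\R^{\cS}$ satisfies
\[
\alpha^\top r(s,a)+\lambda^\top g(s,a)+Pu(s,a)-u(s)\le h\quad\text{for all }(s,a).
\]
So a maximizing vertex in \eqref{eq:dual} is found with $N+m+1$ linear programs of polynomial size, by minimizing $(\alpha,\lambda)$ lexicographically over the optimal face.

\paragraph{Threats.}
The method keeps a list $\cT$ of the pairs $(\lambda,\pi)$ obtained from the oracle. The lowest Lagrangian value found for agent $i$ by pricing only constraints in $J$ is
\begin{equation}\label{eq:w}
w_i(J)=\min\{\cL_i(\pi,\lambda):\ (\lambda,\pi)\in\cT,\ \supp\lambda\subseteq J\}.
\end{equation}
Algorithm \ref{alg:search} enlarges $\cT$ until the planner can pay every agent $i$ at least $w_i(J)-\epsilon$.

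\paragraph{The plan.}
For $x\in\cX$, put $x(s)=\sum_ax(s,a)$. Let $\pi_x(a|s)=x(s,a)/x(s)$, with an arbitrary distribution where $x(s)=0$. This policy may be correlated, so the agents follow a deterministic version of it. Let $n_t(s)$ and $n_t(s,a)$ count the visits to $s$ and to $(s,a)$ before time $t$. The plan prescribes
\begin{equation}\label{eq:plan}
a^t\in\arg\max_{a\in\cA}\ \big\{(n_t(s^t)+1)\,\pi_x(a|s^t)-n_t(s^t,a)\big\},
\end{equation}
with ties broken in a fixed order. Every agent can compute this profile. Hence Algorithm \ref{alg:play} defines a product policy and needs no correlation device.

\begin{algorithm}[ht]
\caption{Multiplier Search}\label{alg:search}
\begin{algorithmic}[1]
\Require $J\subseteq[m]$, tolerance $\epsilon\ge0$, list $\cT$.
\While{$\theta_J(w(J))>\epsilon$}
\State \textbf{Select} a vertex $(\alpha,\lambda,h)$ attaining the maximum in \eqref{eq:dual} at $w=w(J)$.
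\State \textbf{Call} the oracle at $\lambda$ and add the pair $(\lambda,\pi)$ to $\cT$.
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Game Dynamics with Threats}\label{alg:play}
\begin{algorithmic}[1]
\Require Game $\cG$, tolerance $\epsilon\ge0$.
\State \textbf{Call} the oracle at $\lambda=0$ and set $\cT=\{(0,\pi)\}$.
\State \textbf{Run} Algorithm \ref{alg:search} for each $J\subseteq[m]$ in turn.
\State \textbf{Find} $J\subseteq[m]$ and $x\in\cX$ with $g(x)\ge0$, $g_j(x)=0$ for $j\in J$, and $r(x)\ge w(J)-\epsilon\one$.
\State \textbf{Select} for each agent $i$ a pair $(\lambda^i,\pi^i)$ attaining $w_i(J)$ in \eqref{eq:w}.
\State \textbf{Play} the plan \eqref{eq:plan} until some agent departs from it. If $i$ is the first to do so (the smallest index in case of a tie), play $\pi^i$ at all later times.
\end{algorithmic}
\end{algorithm}

Step 3 of Algorithm \ref{alg:play} solves one linear feasibility problem for each $J$.

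\subsection{Main result and implications}

\begin{assumption}[Feasibility]\label{as:feasible}
Some joint policy is feasible from some state.
\end{assumption}

\begin{assumption}[State-independent values]\label{as:state}
For every stationary joint policy $\pi$, the values $V^s(\pi)$ and $U^s(\pi)$ do not depend on $s$.
\end{assumption}

Both assumptions are weaker than their counterparts in \cite{das}. The Slater condition implies Assumption \ref{as:feasible}. The unbiased rollout assumption requires the expected average over one epoch, from any state, to equal a value determined by the policy. Concatenating epochs then gives Assumption \ref{as:state}. Assumption \ref{as:state} also holds in every \emph{unichain} game, that is, when each stationary policy induces a single recurrent class. Finite rollouts in such games are usually biased.

When the data of $\cG$ are rational, let $Q\ge2$ be an integer with the following property. For each $(\alpha,\lambda,h)\in\cV$ there is $q\in[Q]$ such that $q(\alpha,h)$ is an integer vector with entries in $[-Q,Q]$. The vertices of a rational polyhedron have encoding length polynomial in the dimension and in the largest encoding length of a defining inequality \cite[Theorem 10.2]{schrijver}. Applying this to $\cX$ and then to $\cD$, we may take $\log Q$ polynomial in the encoding length of $\cG$.

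\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:oracle}--\ref{as:state} hold and let $\epsilon\ge0$. Algorithm \ref{alg:play} makes finitely many oracle calls, and its step 3 has a solution. For the resulting policy $\sigma$ there is a constant $C$ such that the following hold.
\begin{enumerate}
\item[(a)] \emph{Feasibility.} From every initial state, almost surely,
\[
\frac1T\sum_{t<T}r(s^t,a^t)\to r(x),\qquad \frac1T\sum_{t<T}c(s^t,a^t)\to c(x)\ge b.
\]
The expectations of these averages are within $C/T$ of their limits.
\item[(b)] \emph{Equilibrium.} For every agent $i$, policy $\sigma_i'$, state $s$ and horizon $T$,
\begin{equation}\label{eq:main}
V^s_{i,T}(\sigma_i',\sigma_{-i})+(\lambda^i)^\top\big(U^s_T(\sigma_i',\sigma_{-i})-b\big)\le V_i^s(\sigma)+\epsilon+\delta+\frac CT .
\end{equation}
In particular, $\sigma$ is an $(\epsilon+\delta)$-NE. It is an exact NE when $\epsilon=\delta=0$.
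\item[(c)] \emph{Complexity.} The number of oracle calls is $O(2^mN\log^2(2R/\epsilon))$ if $0<\epsilon\le R$. It is $O(2^mN^4\log^2(NQ))$ if $\epsilon=0$ and the data are rational.
\item[(d)] \emph{Efficiency.} Step 3 has a Pareto optimal solution $x$: no joint policy that is feasible from a state $s$ has $V^s\ge r(x)$ and $V^s\ne r(x)$.
\end{enumerate}
\end{theorem}

Inequality \eqref{eq:main} says more than Definition \ref{def:ne}. It is uniform over deviations, and it bounds the limit superior of the deviator's average reward. It also shows that a small violation of the constraints can buy only a proportionally small gain.

Every finite unconstrained unichain game has a stationary NE for the average reward \cite{sobel,federgruen}. An oracle with $\delta=0$ therefore exists for these games, and we obtain an existence theorem.

\begin{corollary}
A finite unichain constrained Markov game has an exact NE if and only if it has a feasible joint policy. In that case it has a Pareto optimal exact NE.
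\end{corollary}

The factor $2^m$ disappears in two cases. In the first, deviators must satisfy the constraints along the sample path, as the plan does. In the second, there are two agents.

\begin{theorem}\label{thm:poly}
Let Assumptions \ref{as:oracle}--\ref{as:state} hold.
\begin{enumerate}
\item[(a)] Run Algorithm \ref{alg:play} with $J=[m]$ only, and omit the equalities $g_j(x)=0$ from step 3. Then Theorem \ref{thm:main}(a) holds, and Theorem \ref{thm:main}(c) holds without the factor $2^m$. Under any deviation of an agent $i$, almost surely,
\[
\liminf_{T\to\infty}\frac1T\sum_{t<T}c(s^t,a^t)\ge b\quad\Longrightarrow\quad\limsup_{T\to\infty}\frac1T\sum_{t<T}r_i(s^t,a^t)\le r_i(x)+\epsilon+\delta .
\]
\item[(b)] If $N=2$ and the data are rational, then $O(\log(Q(1+R)))$ oracle calls yield a policy satisfying Theorem \ref{thm:main}(a), (b) and (d) with $\epsilon=0$.
\end{enumerate}
\end{theorem}

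Finally, if even one agent satisfies the Slater condition, then Definition \ref{def:ne} can be met without threats, using infinitely many oracle calls.

\begin{theorem}\label{thm:markov}
Let Assumptions \ref{as:oracle} and \ref{as:state} hold with $\delta=0$. Suppose there is an agent $i_0$ who, against every stationary product policy $\pi_{-i_0}$, has a stationary $z$ with $U(z,\pi_{-i_0})>b$. Then some deterministic sequence of the oracle's answers, with the $k$th played for $k$ steps, is a Markov policy that is an exact NE and satisfies $\liminf_T\frac1T\sum_{t<T}c(s^t,a^t)\ge b$ almost surely.
\end{theorem}

\begin{remark}
Algorithm \ref{alg:play} needs the model for its linear programs, and it needs actions to be observed. The multiplier update of \cite{das} uses only realized costs. Also, the constraints may be violated after a departure from the plan, and we do not claim subgame perfection.
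\end{remark}

\section{Analysis of the Lagrangian Threat Method}

Assumptions \ref{as:oracle}--\ref{as:state} are in force throughout this section. Let $\cF_t$ be the $\sigma$-algebra generated by $(s^0,a^0,\dots,s^t)$. We call $x\in\cX$ an \emph{occupation measure of} a stationary policy $\pi$ if $x(s,a)=x(s)\pi(a|s)$. Thus every $x\in\cX$ is an occupation measure of $\pi_x$. We begin with standard facts.

\begin{lemma}\label{lem:occ}
\begin{enumerate}
\item[(i)] Every stationary $\pi$ has an occupation measure. Each such measure $x$ satisfies $r(x)=V(\pi)$ and $g(x)=U(\pi)-b$.
\item[(ii)] Along any sequence of joint policies, initial states and horizons tending to infinity, every limit point of the expected state-action frequencies lies in $\cX$.
\item[(iii)] If a joint policy $\sigma$ is feasible from $s$, then some $x\in\cX$ has $g(x)\ge0$ and $r(x)\ge V^s(\sigma)$.
\end{enumerate}
\end{lemma}

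\begin{proof}
The occupation measures of $\pi$ correspond to the invariant distributions of its state chain. Started from such a distribution, the pair $(s^t,a^t)$ has law $x$ at all times. Assumption \ref{as:state} then gives (i). The expected frequencies over $T$ steps satisfy each equation in \eqref{eq:X} up to an error of $1/T$, which gives (ii). Any limit point of the frequencies of $\sigma$ satisfies (iii).
\end{proof}

\subsection{Proof of termination}

The next inequality drives the method. It holds because all agents face the same penalty term.

\begin{lemma}\label{lem:cut}
If $(\alpha,\lambda,h)\in\cD$ and $\pi$ is stationary, then $\sum_i\alpha_i\cL_i(\pi,\lambda)\le h$.
\end{lemma}

\begin{proof}
Let $x$ be an occupation measure of $\pi$. Since $\sum_i\alpha_i=1$, the left side equals $\alpha^\top r(x)+\lambda^\top g(x)$.
\end{proof}

Fix $J$ and consider one run of Algorithm \ref{alg:search}. Let $w_k$ be the value of $w(J)$ before iteration $k=0,1,\dots$. Let $(\alpha_k,\lambda_k,h_k)$ be the vertex selected in that iteration, and let $\theta_k=\theta_J(w_k)>\epsilon$. The sequences $w_k$ and $\theta_k$ are nonincreasing. By Lemma \ref{lem:cut} and \eqref{eq:w},
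\begin{equation}\label{eq:progress}
\alpha_k^\top w_{k+1}\le h_k=\alpha_k^\top w_k-\theta_k .
\end{equation}
So $\alpha_k^\top w_l-h_k\le0$ for all $l>k$, and this vertex is never selected again. The run therefore stops after some number $K\le|\cV|$ of iterations, even if $\epsilon=0$.

We now bound $K$ more sharply. For $l\le k$, formula \eqref{eq:dual} gives $\alpha_k^\top w_l-h_k\le\theta_l$. Hence
\begin{equation}\label{eq:past}
\alpha_k^\top(w_l-w_k)\le\theta_l-\theta_k .
\end{equation}

\begin{lemma}[Halving]\label{lem:halving}
For each $l<K$, at most $N(1+\log_{3/2}(2Y))$ iterations $k\ge l$ have $\theta_k>\theta_l/2$, where $Y=\frac12+4R/\theta_l$. For rational data, the same bound holds with $Y=Q$.
\end{lemma}

\begin{proof}
Put $y_k=(w_l-w_k)/\theta_l+\frac12\one$ for $k\ge l$. This sequence starts at $\frac12\one$ and is nondecreasing. If $\theta_k>\theta_l/2$, then \eqref{eq:past} and \eqref{eq:progress} give
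\[
\alpha_k^\top y_k<1,\qquad \alpha_k^\top(y_{k+1}-y_k)>\tfrac12>\tfrac12\alpha_k^\top y_k .
\]
So some $i\in\supp\alpha_k$ has $y_{k+1,i}>\frac32y_{k,i}$. Charge iteration $k$ to this agent. It suffices to show that $y_{k,i}\le Y$ whenever $k$ is charged to $i$, since each agent is then charged at most $1+\log_{3/2}(2Y)$ times.

For rational data, $\alpha_{k,i}\ge1/Q$ and $\alpha_k^\top y_k<1$ give $y_{k,i}<Q$.

In general, $w_l\le R\one$ because $\cT$ contains a pair with $\lambda=0$. We claim that $w_{k,i}\ge-3R$. The Lagrangian values of two agents at the same pair differ by at most $2R$. So $w_{k,i}<-3R$ would force $w_k\le-R\one$, and then $\theta_k\le0$, a contradiction. Thus $y_{k,i}\le\frac12+4R/\theta_l$.
\end{proof}

Since $\theta_0\le2R$, Lemma \ref{lem:halving} gives, for $0<\epsilon\le R$,
\begin{equation}\label{eq:Keps}
K\le N\big(1+\log_{3/2}(1+8R/\epsilon)\big)\,\lceil\log_2(2R/\epsilon)\rceil .
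\end{equation}
The case $\epsilon=0$ needs a further argument. The oracle's values may be irrational even when the game is rational, so a very small shortfall need not be zero.

\begin{lemma}[Exact termination]\label{lem:exact}
For rational data and $\epsilon=0$, we have $K=O(N^4\log^2(NQ))$.
\end{lemma}

\begin{proof}
Let $H=\lceil N(1+\log_{3/2}(2Q))\rceil$. By Lemma \ref{lem:halving}, $\theta_{k+H}\le\theta_k/2$ whenever $k+H<K$.

For each agent $i$ that occurs in some $\supp\alpha_k$, let $k_i$ be the last such iteration and put $w_i^*=w_{k_i,i}$. Put $w_i^*=0$ for the other agents. Call an iteration \emph{regular} if it is none of the $k_i$. All but at most $N$ iterations are regular.

If $k$ is regular and $i\in\supp\alpha_k$, then $k<k_i$ and
\begin{equation}\label{eq:near}
0\le w_{k+1,i}-w_i^*\le w_{k,i}-w_i^*\le Q\theta_k .
\end{equation}
The last inequality follows from \eqref{eq:past} for the indices $k\le k_i$, since $\alpha_{k_i,i}\ge1/Q$. Put $\rho_k=h_k-\alpha_k^\top w^*$. By \eqref{eq:progress},
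\begin{equation}\label{eq:rho}
\alpha_k^\top(w_{k+1}-w^*)\le\rho_k=\alpha_k^\top(w_k-w^*)-\theta_k .
\end{equation}
For regular $k$, it follows that $0\le\rho_k\le Q\theta_k$. It also follows that some $i\in\supp\alpha_k$ has $w_{k,i}-w_i^*\ge\theta_k$. Label $k$ with one such $i$. If $k<k^+$ are regular iterations with the same label $i$, then \eqref{eq:near} and \eqref{eq:rho} give
\begin{equation}\label{eq:rholower}
\rho_k\ge\frac{w_{k+1,i}-w_i^*}{Q}\ge\frac{w_{k^+,i}-w_i^*}{Q}\ge\frac{\theta_{k^+}}{Q}>0 .
\end{equation}

Let $\Gamma=(N+2)!\,Q^{N+1}$, and let $E$ be the least integer with $2^E>Q^3\Gamma$. Suppose that some label occurs at least $(N+1)(EH+1)+2$ times. Among its occurrences, select those in positions $1+p(EH+1)$ for $p=0,\dots,N+1$. Each selected iteration is followed by another occurrence, so its $\rho$ is positive.

Let $k<k'$ be consecutive selected iterations, and let $k^+$ be the first occurrence after $k$. Then $k'\ge k^++EH$. Write $q_k\in[Q]$ for the scaling factor of vertex $k$ in the definition of $Q$. By \eqref{eq:rholower},
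\[
q_{k'}\rho_{k'}\le Q^2\theta_{k'}\le Q^22^{-E}\theta_{k^+}\le Q^32^{-E}\rho_k<q_k\rho_k/\Gamma .
\]

The number $q_k\rho_k$ is the inner product of $(1,w^*)$ with the integer vector $q_k(h_k,-\alpha_k)\in[-Q,Q]^{N+1}$. The $N+2$ selected vectors are linearly dependent. By Cramer's rule they satisfy a nontrivial integer relation with coefficients of absolute value at most $(N+1)!\,Q^{N+1}$. Take the inner product of this relation with $(1,w^*)$. Its first nonzero term has absolute value at least the corresponding $q_k\rho_k$. The absolute values of the later terms sum to at most $(N+1)(N+1)!\,Q^{N+1}q_k\rho_k/\Gamma<q_k\rho_k$. This is a contradiction.

Hence $K\le N+N((N+1)(EH+1)+1)$. Both $E$ and $H$ are $O(N\log(NQ))$.
\end{proof}

\subsection{Proof of complementary slackness}

We now show that step 3 of Algorithm \ref{alg:play} has a solution. Write $\theta=\theta_{[m]}$. If $\theta(p)=0$, call a vertex $(\alpha,\lambda,h)\in\cV$ \emph{active at $p$} when $\alpha^\top p=h$. By \eqref{eq:dual}, some vertex is active at every such $p$.

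\begin{lemma}\label{lem:slack}
Suppose that $\theta(p)=0$. There is a Pareto optimal $x\in\cX$ with $g(x)\ge0$ and $r(x)\ge p$. For every vertex $(\alpha,\lambda,h)$ active at $p$, it satisfies $g_j(x)=0$ for all $j\in\supp\lambda$.
\end{lemma}

\begin{proof}
By \eqref{eq:primal}, the set $\{x\in\cX:g(x)\ge0,\ r(x)\ge p\}$ is nonempty. Let $x$ maximize $\sum_ir_i(x)$ on it. Then $x$ is Pareto optimal by Lemma \ref{lem:occ}(iii). For an active vertex,
\[
h\ge\alpha^\top r(x)+\lambda^\top g(x)\ge h+\lambda^\top g(x).
\]
Every term $\lambda_jg_j(x)$ is nonnegative, so all of them vanish.
\end{proof}

We use the Knaster--Kuratowski--Mazurkiewicz (KKM) lemma \cite{kkm} in the following form. Let $Z_1,\dots,Z_N$ be closed subsets of $\Delta(\cN)$. If every $\beta\in\Delta(\cN)$ lies in $Z_i$ for some $i\in\supp\beta$, then $\bigcap_iZ_i\neq\emptyset$.

\begin{proposition}\label{prop:kkm}
Step 3 of Algorithm \ref{alg:play} has a solution $(J,x)$ with $x$ Pareto optimal.
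\end{proposition}

\begin{proof}
Let $w(J)$ be computed from the final list $\cT$, and put $\bar w(J)=w(J)-\epsilon\one$. Adding pairs to $\cT$ can only lower $w(J)$, so $\theta_J(w(J))\le\epsilon$ for all $J$ simultaneously. By \eqref{eq:dual},
\begin{equation}\label{eq:complete}
\alpha^\top\bar w(\supp\lambda)\le h\qquad\text{for every }(\alpha,\lambda,h)\in\cV .
\end{equation}

Choose $M>0$ so large that $R-M/N<\bar w_i(J)$ for all $i$ and $J$. For $\beta\in\Delta(\cN)$, define
\[
p(\beta)=M\beta-\theta(M\beta)\one .
\]
The map $p$ is continuous and $\theta(p(\beta))=0$. In particular, $p(\beta)\le R\one$. Let $Z_i$ be the set of $\beta$ for which some vertex $(\alpha,\lambda,h)$ is active at $p(\beta)$ and satisfies $p_i(\beta)\ge\bar w_i(\supp\lambda)$. This set is closed because $\cV$ is finite.

Given $\beta$, take a vertex active at $p(\beta)$. By \eqref{eq:complete}, $\alpha^\top p(\beta)\ge\alpha^\top\bar w(\supp\lambda)$. Hence $\beta\in Z_i$ for some $i$. We claim that $\beta_i>0$. Otherwise, choosing $k$ with $\beta_k\ge1/N$, we would have
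\[
p_i(\beta)=p_k(\beta)-M\beta_k\le R-M/N<\bar w_i(J)\quad\text{for all }J,
\]
which contradicts $\beta\in Z_i$. The KKM lemma now gives a point $\beta\in\bigcap_iZ_i$.

For each $i$, let $J_i$ be the support of the multiplier in a vertex witnessing $\beta\in Z_i$. Put $J=\bigcup_iJ_i$. Lemma \ref{lem:slack} at $p(\beta)$ gives a Pareto optimal $x$ with $g(x)\ge0$ and $g_j(x)=0$ for $j\in J$. Since $J_i\subseteq J$, we also have $r_i(x)\ge p_i(\beta)\ge\bar w_i(J_i)\ge\bar w_i(J)$.
\end{proof}

For any solution of step 3, the pairs selected in step 4 satisfy
\begin{align}
\cL_i(\pi^i,\lambda^i)&\le r_i(x)+\epsilon,\label{eq:threat}\\
(\lambda^i)^\top g(x)&=0.\label{eq:cs}
\end{align}
The next two subsections use only $g(x)\ge0$, these two relations, and the fact that $\pi^i$ is an oracle answer at $\lambda^i$.

\subsection{Feasibility guarantees}

Let $\tau\in\{0,1,\dots,\infty\}$ be the first time at which the action profile differs from \eqref{eq:plan}.

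\begin{lemma}\label{lem:plan}
Let $f$ be a linear combination of the functions $r_i$ and $g_j$. There is a constant $C_f$ such that, under any policy and from any state,
\[
\Big|\sum_{t<\tau\wedge T}\big(f(s^t,a^t)-f(x)\big)-M_T\Big|\le C_f\qquad\text{for all }T,
\]
where $(M_T)$ is a martingale with $M_0=0$ and increments bounded by $C_f$.
\end{lemma}

\begin{proof}
Put $e_t(s,a)=n_t(s,a)-n_t(s)\pi_x(a|s)$. The quantities maximized in \eqref{eq:plan} sum to $1$, so the largest is positive. After a step of the plan, the error of the chosen pair is therefore less than $1$, and no other error has increased. Thus $e_t\le1$ for $t\le\tau$. Since $\sum_ae_t(s,a)=0$, we get $|e_t(s,a)|\le|\cA|$ for $t\le\tau$.

By Lemma \ref{lem:occ}(i), the long-run average of $f-f(x)$ under $\pi_x$ is zero from every state. For a stochastic matrix $W$, the kernel of the Ces\`aro limit of its powers is the range of $I-W$. So there is $u\in\R^\cS$ such that
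\[
D(s,a):=f(s,a)-f(x)+Pu(s,a)-u(s)
\]
satisfies $\sum_a\pi_x(a|s)D(s,a)=0$ for every $s$. With $n=\tau\wedge T$, it follows that
\[
\sum_{t<n}\big(f(s^t,a^t)-f(x)\big)=\sum_{s,a}e_n(s,a)D(s,a)+u(s^0)-u(s^n)+M_T,
\]
where
\[
M_T=\sum_{t<T}\one_{\{t<\tau\}}\big(u(s^{t+1})-Pu(s^t,a^t)\big).
\]
The event $\{t<\tau\}$ is determined by $\cF_t$ and $a^t$, so $(M_T)$ is a martingale. Its increments, and the remaining terms on the right, are bounded uniformly over policies.
\end{proof}

\begin{proposition}\label{prop:feas}
Theorem \ref{thm:main}(a) holds.
\end{proposition}

\begin{proof}
Under $\sigma$ we have $\tau=\infty$. Apply Lemma \ref{lem:plan} to each $r_i$ and $g_j$. We have $\E M_T=0$, and $M_T/T\to0$ almost surely by the strong law for martingales with bounded increments.
\end{proof}

\subsection{Optimality guarantees}

Fix an agent $i$. Put $\ell=r_i+(\lambda^i)^\top g$ and $d=\cL_i(\pi^i,\lambda^i)+\delta$.

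\begin{lemma}\label{lem:dev}
There is a constant $C$ such that, under any $(\sigma_i',\sigma_{-i})$ and from any state,
\begin{equation}\label{eq:path}
\sum_{t<T}\ell(s^t,a^t)\le(\tau\wedge T)\,\ell(x)+(T-\tau\wedge T)\,d+M_T+C\qquad\text{for all }T,
\end{equation}
where $(M_T)$ is a martingale with $M_0=0$ and bounded increments.
\end{lemma}

\begin{proof}
Consider the linear program that minimizes $v$ over $(v,u)\in\R\times\R^\cS$ subject to
\begin{equation}\label{eq:bellman}
\sum_{a_{-i}}\pi^i_{-i}(a_{-i}|s)\big[\ell(s,a)+Pu(s,a)\big]-u(s)\le v\qquad\text{for all }s,a_i .
\end{equation}
Its dual maximizes $\ell(x')$ over those $x'\in\cX$ of the form $x'(s,a)=y(s,a_i)\pi^i_{-i}(a_{-i}|s)$. Such an $x'$ is an occupation measure of $(z_i,\pi^i_{-i})$, where $z_i(\cdot|s)$ is proportional to $y(s,\cdot)$. By Lemma \ref{lem:occ}(i) and Assumption \ref{as:oracle}, $\ell(x')\le d$. Hence some $u$ satisfies \eqref{eq:bellman} with $v=d$.

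Put $X_t=\ell(s^t,a^t)+u(s^{t+1})-u(s^t)$. Only agent $i$ can depart from the plan, so on the event $\{\tau<t\}\in\cF_t$ the others play $\pi^i_{-i}$ at time $t$. On this event, \eqref{eq:bellman} gives $\E[X_t|\cF_t]\le d$. Telescoping yields
\[
\sum_{\tau<t<T}\big(\ell(s^t,a^t)-d\big)\le2\|u\|_\infty+\sum_{t<T}\one_{\{\tau<t\}}\big(X_t-\E[X_t|\cF_t]\big).
\]
The last sum is a martingale with bounded increments. The term at $t=\tau$ exceeds $d$ by at most $\|\ell\|_\infty+|d|$. Lemma \ref{lem:plan} with $f=\ell$ covers the times before $\tau$. Adding the three parts gives \eqref{eq:path}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Finiteness was shown after \eqref{eq:progress}. Part (c) follows by summing \eqref{eq:Keps} or the bound of Lemma \ref{lem:exact} over the $2^m$ sets $J$. Proposition \ref{prop:kkm} shows that step 3 has a solution and proves (d). Proposition \ref{prop:feas} proves (a), and in particular $V_i^s(\sigma)=r_i(x)$.

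By \eqref{eq:cs}, $\ell(x)=r_i(x)$. By \eqref{eq:threat}, $d\le r_i(x)+\epsilon+\delta$. Taking expectations in \eqref{eq:path} and dividing by $T$ gives \eqref{eq:main}. If the deviation is feasible from $s$, the second term on the left of \eqref{eq:main} has nonnegative limit inferior. Therefore
\[
\limsup_{T\to\infty}V^s_{i,T}(\sigma_i',\sigma_{-i})\le V_i^s(\sigma)+\epsilon+\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
(a) The single run of Algorithm \ref{alg:search} ends with $\theta(w([m]))\le\epsilon$. So \eqref{eq:primal} supplies an $x$ that satisfies $g(x)\ge0$ and \eqref{eq:threat}. Proposition \ref{prop:feas} and Lemma \ref{lem:dev} do not use \eqref{eq:cs}, so they still apply.

On $\{\tau=\infty\}$, the average of $r_i$ tends to $r_i(x)$ almost surely, by Lemma \ref{lem:plan}. On $\{\tau<\infty\}$, the limit superior of the average of $\ell$ is at most $d$ almost surely, by \eqref{eq:path}. If the path also satisfies the constraints, the same bound holds for $r_i$, because $\lambda^i\ge0$. Finally, $d\le r_i(x)+\epsilon+\delta$.

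(b) For $\zeta\in\R$, put
\[
\varphi(\zeta)=\theta((\zeta,0))=\max_{(\alpha,\lambda,h)\in\cV}(\alpha_1\zeta-h),\qquad p(\zeta)=(\zeta,0)-\varphi(\zeta)\one .
\]
Then $\theta(p(\zeta))=0$. The breakpoints of $\varphi$ are rational with denominators at most $Q^2$, so distinct breakpoints are at least $Q^{-4}$ apart.

To \emph{query} a vertex means to call the oracle at its multiplier. Say that agent $i$ is \emph{covered at $\zeta$} if some queried vertex is active at $p(\zeta)$ and its pair $(\lambda,\pi)$ satisfies $\cL_i(\pi,\lambda)\le p_i(\zeta)$. By Lemma \ref{lem:cut}, some agent is covered wherever a queried vertex is active.

Query active vertices at $\zeta=-2R$ and $\zeta=2R$. We have $p_1(\zeta)-p_2(\zeta)=\zeta$ and $|\cL_1-\cL_2|\le2R$. So if agent 1 is covered at $-2R$, then agent 2 is too. Thus agent 2 is covered at $-2R$, and likewise agent 1 is covered at $2R$. Now bisect, querying an active vertex at each midpoint. Keep agent 2 covered at the left endpoint and agent 1 at the right endpoint.

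After $O(\log(Q(1+R)))$ queries the interval is shorter than $Q^{-4}$, so it contains at most one breakpoint. Query an active vertex with largest $\alpha_1$ at the left endpoint, and one with smallest $\alpha_1$ at the right endpoint. At each point of the interval, one of these two vertices is active.

The two subsets of the interval on which agents 1 and 2 are covered are now closed and nonempty, and their union is the interval. They therefore share a point $\zeta$. Lemma \ref{lem:slack} at $p(\zeta)$ gives a Pareto optimal $x$ with $g(x)\ge0$. The two covering pairs satisfy \eqref{eq:threat} with $\epsilon=0$, and also \eqref{eq:cs}. The rest follows as in the proof of Theorem \ref{thm:main}.
\end{proof}

\subsection{Guarantees for Markov policies}

The proof of Theorem \ref{thm:markov} uses a standard simplicial approximation \cite{scarf}. Its purpose is to alternate only among equilibria whose multipliers are nearly equal.

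\begin{proof}[Proof of Theorem \ref{thm:markov}]
\emph{Step 1: uniform estimates.} If stationary policies converge to $\pi$, then every limit point of their occupation measures is an occupation measure of $\pi$. By Lemma \ref{lem:occ}(i), $V$ and $U$ are therefore continuous on stationary policies. By compactness, the Slater condition for agent $i_0$ holds with a uniform margin $\xi>0$. Comparing an oracle answer $\pi$ at $\lambda$ with this agent's Slater reply gives
\begin{equation}\label{eq:coercive}
\lambda^\top(U(\pi)-b)\ge\xi\|\lambda\|_1-2R .
\end{equation}
Fix $M>(2R+B)/\xi$ and let $\Lambda=\{\lambda\ge0:\|\lambda\|_1\le M\}$.

There is a sequence $\omega(k)\to0$ with the following two properties, from every initial state. First, under any stationary policy, the expected $k$-step averages of $r$ and $g$ are within $\omega(k)$ of their long-run values. Second, if $\pi$ is an oracle answer at $\lambda\in\Lambda$, then no deviation of agent $i$ gives $r_i+\lambda^\top g$ an expected $k$-step average above $\cL_i(\pi,\lambda)+\omega(k)$.

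Indeed, suppose the second property failed by a fixed amount along horizons tending to infinity. Pass to a subsequence along which $i$ is fixed and the pairs $(\lambda_p,\pi_p)$ converge to some $(\lambda,\pi)$. By Lemma \ref{lem:occ}(ii), we may also assume that the expected frequencies converge to an occupation measure of some $(z_i,\pi_{-i})$. The deviator's averages then tend to
\[
\cL_i((z_i,\pi_{-i}),\lambda)=\lim_p\cL_i((z_i,\pi_{p,-i}),\lambda_p)\le\lim_p\cL_i(\pi_p,\lambda_p),
\]
a contradiction. The same argument without a deviator proves the first property.

\emph{Step 2: multipliers.} For each $n\ge1$, triangulate $\Lambda$ into simplices of $\ell_1$-diameter at most $1/n$. Call the oracle at the nodes, and let $G_n$ be the piecewise affine interpolation of the values $U(\pi)-b$. By Brouwer's theorem, the map $\lambda\mapsto\operatorname{proj}_\Lambda(\lambda-G_n(\lambda))$ has a fixed point $\mu_n$. With $\gamma_n=G_n(\mu_n)$, this means
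\begin{equation}\label{eq:vi}
(\lambda-\mu_n)^\top\gamma_n\ge0\qquad\text{for all }\lambda\in\Lambda .
\end{equation}
Write $\mu_n=\sum_{l=0}^m\beta_{n,l}\lambda_{n,l}$ in a simplex containing it. Let $\pi_{n,l}$ be the answer at the node $\lambda_{n,l}$, and put $v_n=\sum_l\beta_{n,l}V(\pi_{n,l})$. Taking $\lambda=0$ in \eqref{eq:vi} and using \eqref{eq:coercive}, we get
\[
0\ge\mu_n^\top\gamma_n\ge\xi\|\mu_n\|_1-2R-B/n .
\]
So $\|\mu_n\|_1<M$. Increasing one coordinate of $\mu_n$ slightly in \eqref{eq:vi} now shows that $\gamma_n\ge0$. Hence $\mu_n^\top\gamma_n=0$.

\emph{Step 3: the policy.} Epoch $k\ge1$ lasts $k$ steps. Stage 1 is epoch 1, and stage $n\ge2$ consists of the epochs $(n-1)!<k\le n!$. In each epoch of stage $n$, play a policy $\pi_{n,l}$ that has so far been used for at most a fraction $\beta_{n,l}$ of the elapsed part of the stage. Such an $l$ always exists.

Up to epoch $k$, no policy exceeds its share of a stage by more than $k$ steps, so none falls short by more than $mk$ steps. Only $o(k)$ stages have begun by then, and the elapsed time $T$ is of order $k^2$. The total discrepancy is therefore $o(T)$.

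Let $T_n$ be the number of steps before time $T$ that belong to stage $n$. By Step 1,
\[
\E\sum_{t<T}r(s^t,a^t)=\sum_nT_nv_n+o(T),\qquad \E\sum_{t<T}g(s^t,a^t)=\sum_nT_n\gamma_n+o(T).
\]
So the policy is feasible, and agent $i$ earns at least $\liminf_nv_{n,i}$. The sum of $g_j$ over epoch $k$, minus its conditional expectation at the start of that epoch, is a martingale difference bounded by $2Bk$. Since $\sum_kk^2/k^4<\infty$, the partial sums of these differences are $o(k^2)$ almost surely. Step 1 also bounds the conditional expectations, so feasibility holds almost surely.

\emph{Step 4: deviations.} Consider any deviation of agent $i$. In an epoch $k$ that uses $\pi_{n,l}$, the expected average of $r_i+\mu_n^\top g$ is at most $\cL_i(\pi_{n,l},\mu_n)+2B/n+\omega(k)$. Let $T$ be the end of stage $n$. The earlier stages form a vanishing fraction of $T$, and $\|\mu_n\|_1\le M$. Hence the deviation satisfies
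\[
V^s_{i,T}+\mu_n^\top(U^s_T-b)\le v_{n,i}+\mu_n^\top\gamma_n+o(1)=v_{n,i}+o(1).
\]
If the deviation is feasible from $s$, the second term on the left is at least $-o(1)$. The value of the deviation is then at most $\liminf_nv_{n,i}$, which agent $i$ already earns.
\end{proof}

\section{Examples}\label{sec:examples}

The proof of \cite[Theorem 1]{das} compares the generated policies with deviations that are feasible in every epoch separately. The definition of equilibrium there also admits deviations that are feasible only on average. Our first example shows that the difference matters.

\begin{proposition}\label{prop:counter}
There is a one-state, two-agent, identical-interest game with one constraint that satisfies all the assumptions of \cite{das} and has the following property. For arbitrarily small step sizes $\eta$, some run of the algorithm of \cite{das} produces a policy sequence from which a feasible Markov deviation gains $4/7$.
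\end{proposition}

\begin{proof}
Agent 1 chooses $(y,z_1)\in\{0,1,2\}\times\{0,1\}$, and agent 2 chooses $z_2\in\{0,1\}$. Let
\[
r_1=r_2=-y^2-20\cdot\one_{\{z_1\ne z_2\}},\qquad c=y-3+4\max\{z_1,z_2\},\qquad b=0 .
\]
Here $B=3$. Either agent can force $c\ge1$ by playing $z_i=1$, so the strong Slater condition holds. Rollouts are unbiased because there is one state.

For $0\le\lambda\le5$, any profile with $z_1=z_2$ and $y\in\arg\max_{y'}(\lambda y'-y'^2)$ is a NE of $\cG(\lambda)$. The choices $y=0,1,2$ are optimal for $\lambda$ in $[0,1]$, $[1,3]$ and $[3,5]$, respectively. For a pure profile, the update of \cite{das} is $\lambda\leftarrow[\lambda-\eta c]_+$. With $\eta=1/(3n)$ and $\lambda_0=0$, the following cycle is therefore a valid run.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
Epochs & $n$ & $3n$ & $3n$ & $n$ & $3n$ & $3n$\\
\midrule
$y$ & 0 & 1 & 2 & 2 & 1 & 0\\
$z_1=z_2$ & 0 & 0 & 0 & 1 & 1 & 1\\
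$c$ & $-3$ & $-2$ & $-1$ & 3 & 2 & 1\\
$\lambda$ & $0\to1$ & $1\to3$ & $3\to4$ & $4\to3$ & $3\to1$ & $1\to0$\\
\bottomrule
\end{tabular}
\end{center}
Over one cycle, the averages of $c$, $y$ and $y^2$ are $0$, $1$ and $11/7$. Let agent 1 keep its sequence $z_1$ and always play $y=1$. The average of $c$ remains $0$, and the reward rises from $-11/7$ to $-1$. The gain $4/7$ exceeds $\eta B^2/2=3/(2n)$ for all $n\ge3$.
\end{proof}

Our second example is the corridor game of the introduction. It has one state, $\cA_1=\cA_2=\mathbb Z/3\mathbb Z$, and
\[
r_1=\one_{\{a_1=a_2+1\}},\qquad r_2=\one_{\{a_2=a_1+1\}},\qquad c=-\one_{\{a_1=a_2\}},\qquad b=0 .
\]
It is feasible, but not strictly feasible. Uniform play is a NE of $\cG(0)$ with value $1/3$ to each agent. Together with the plan of alternating wins, it satisfies \eqref{eq:threat} and \eqref{eq:cs} with $\epsilon=0$. So the agreement described in the introduction is an exact NE.

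\begin{proposition}\label{prop:memory}
In the corridor game, every feasible Markov product policy $\pi$ admits an agent $i$ and a feasible Markov deviation $\pi_i'$ with $\limsup_TV_{i,T}(\pi_i',\pi_{-i})>V_i(\pi)$. In particular, no feasible Markov policy satisfies \eqref{eq:main} with $\epsilon=\delta=0$.
\end{proposition}

\begin{proof}
Suppose that $\pi=(\pi^t)_t$ admits no such deviation. This property and feasibility are both preserved if we change the $\pi^t$ by amounts whose time average tends to zero.

The probability of a collision is continuous in $\pi^t$. It vanishes exactly on the compact set $Z$ of pairs of mixed actions with disjoint supports. By feasibility, the average distance from $\pi^t$ to $Z$ tends to zero. We may therefore assume that $\pi^t\in Z$ for all $t$. Then at least one agent plays a pure action at each time.

Let agent $i$ play the winning reply whenever its opponent's action is pure, and follow $\pi_i^t$ otherwise. This deviation is feasible and never lowers the expected reward at any step. So its average gain must tend to zero. Whenever agent $i$ mixes, its gain is the probability that it gives to the losing action. Hence the average distance from $\pi^t$ to the pure profiles in $Z$ tends to zero, and we may assume that every $\pi^t$ is pure.

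Each agent now has a feasible deviation that wins at every step. Thus $V_1(\pi)=V_2(\pi)=1$, which contradicts $r_1+r_2\le1$.
\end{proof}

A variant shows that Assumption \ref{as:state} cannot simply be dropped. Let the first action profile $a$ send the game to an absorbing state that yields $r(a)$ and $c(a)$ forever. Every Lagrangian game has a stationary NE, and the constraint can be met from the starting state. Feasibility forces disjoint supports at the first step, so one agent plays a pure action. In an exact NE, its opponent must then play the winning reply. The first agent now has a feasible winning deviation. So no exact NE exists from the starting state, even in history-dependent policies.

\section{Conclusion}

Equilibria of Lagrangian games, used as threats, solve every feasible constrained Markov game with state-independent values. With an exact oracle, finitely many of them give an exact NE that is feasible almost surely and can be chosen Pareto optimal. No Slater condition is needed. For rational data, the number of oracle calls is polynomial when there are at most logarithmically many constraints, when there are two agents, or when deviations must be feasible along the sample path. We do not know whether the factor $2^m$ is necessary for three or more agents under constraints in expectation. We also leave open whether the method can be carried out from samples alone.

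\end{document}
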